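# Universal FIR MMSE Filtering of Unbounded Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider causal estimation of an individual real-valued signal in independent additive noise of known variance $\sigma^2$, in competition with the best finite-duration impulse response (FIR) filter of order $d$. Moon and Weissman showed that the per-symbol regret is $O(\log n/n)$ for bounded signals of length $n$. We determine what happens when the amplitude bound $B$ is large or absent. For $d\ge2$, the regret can be made to vanish if and only if $\log B=o(n)$. For $\log n\ll\log B\ll n$, the minimax regret is asymptotic to $\kappa_d\sigma^2(\log B)/n$, where $\kappa_d$ is the value of a Chebyshev-type extremal problem. For $B=e^{rn}$, and for $B=\infty$, we find its exact limit in terms of a truncated Mahler measure. For every $r>0$, this limit increases to $\sigma^2/4$ as $d$ grows. We also give a filter that knows only $\sigma^2$ and whose mean-squared error (MSE), on every real sequence, is essentially at most $2m-m^2/\sigma^2$, where $m$ is the MSE of the best FIR filter. No better curve holds for all orders.**

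***Index Terms*—FIR MMSE filtering, individual sequences, Mahler measure, minimax regret, unbounded signals, universal filtering.**

## I. Introduction

The best FIR filter for a signal in additive white noise depends on the signal, which is usually unknown. Moon and Weissman [1] showed that this knowledge can be dispensed with. For every individual signal bounded by $B$, the MSE of their filter exceeds that of the best FIR filter of order $d$ by $O(\log n/n)$. Garber and Hazan [2] obtained a faster algorithm and a guarantee on every subinterval.

Both results deteriorate polynomially with the amplitude. For noise bounded by $B_N$, the bound in [2] is of order $d^4B^4(B+B_N)^4\sigma^{-6}(\log n)/n$. Yet the problem has no apparent need of an amplitude bound. The filter that repeats its observation has MSE $\sigma^2$ on every real sequence, so the minimax regret over *all* real sequences lies between $0$ and $\sigma^2$. Moreover, the experiments in [1, Sec. VII-E] show only a mild effect of the amplitude. This leads to our question: is boundedness needed at all, and if so, what exactly does amplitude cost?

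We show that amplitude costs its logarithm, with a sharp constant, until it becomes exponential in $n$. From there on the regret does not vanish, and we determine its limit for every exponent. Our filters use only the noise variance, while the matching lower bounds hold even if the noise is known to be Gaussian.

Two other lines of research are related to ours. In on-line regression, log-determinant regret bounds and the use of the current regressor go back to Vovk [3] and Azoury and Warmuth [4]. Unbounded observations from marginally stable systems are treated in [5]–[7], which concern prediction of an observed output. In time series analysis, it is classical that the design matrix of an explosive autoregression grows exponentially, and that the estimation error in its least-squares predictor does not die out [8], [9]. That phenomenon underlies our lower bounds. Those results concern a particular predictor under a stochastic model, whereas we optimize over all filters and all individual signals. Among our tools are recursive residuals [10], James–Stein shrinkage [11], the be-the-leader inequality [12, Lemma 3.1], and the van Trees inequality in the form of Gill and Levit [13].

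Section II formulates the problem and states the results, and Section III derives the filter. Sections IV and V prove the upper and lower bounds. Section VI discusses the constants, and Section VII concludes. The lemmas are proved in the Appendix.

## II. Problem Formulation, Filter Description, and Main Results

### A. Problem Formulation

We observe $Y_t=x_t+N_t$, where $x^n\in\mathbb R^n$ is deterministic. The $N_t$ are independent, with
$$EN_t=0,\qquad EN_t^2=\sigma^2,\qquad EN_t^4\le\mu_4\sigma^4 \tag{1}$$
for a fixed $\mu_4\ge3$. We take $\sigma=1$. In general, amplitudes are measured in units of $\sigma$ and errors in units of $\sigma^2$. As in [1], signals and observations are zero for $t\le0$, and $\mathbf Y_t=[Y_t,\dots,Y_{t-d+1}]^T$. We fix $d\ge2$. Logarithms are natural.

The MSE of a filter $\{\hat X_t(Y^t)\}$ and that of the best FIR filter are
$$\mathcal E_n=\frac1n\sum_{t=1}^nE(x_t-\hat X_t)^2,\qquad m_n=\min_{\mathbf u\in\mathbb R^d}\frac1n\sum_{t=1}^nE(x_t-\mathbf u^T\mathbf Y_t)^2 .$$
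For $1\le B\le\infty$, the minimax regret is
$$R_n(B)=\inf_{\text{filters}}\ \sup\,(\mathcal E_n-m_n),$$
where the supremum is over signals with $\max_t|x_t|\le B$ and noises satisfying (1). The zero signal shows that $R_n(B)\ge0$.

Let $\mathcal P_d$ be the set of real polynomials
$$A(z)=\sum_{j=0}^{d-1}A_jz^j=\prod_{i=1}^{d-1}(1-\rho_iz).$$
We call the $\rho_i\in\mathbb C$ the *modes* of $A$, and call a mode *unstable* if $|\rho_i|>1$. Polynomials act on sequences by $(AY)_t=\sum_jA_jY_{t-j}$. We write $\|A\|$ for the Euclidean norm of the coefficients, $\|A\|_\infty$ for the maximum of $|A|$ on the unit circle, and $\langle f\rangle$ for the average of $f$ over that circle. The Mahler measure and its truncation are
$$M(A)=\prod_{|\rho_i|>1}|\rho_i|,\qquad M_h(A)=\prod_{1<|\rho_i|<e^h}|\rho_i|,\quad 0\le h\le\infty .$$
Jensen's formula gives $M(A)=e^{\langle\log|A|\rangle}\le\|A\|$.

### B. Description of the Filter

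The filter has an order $D$ and runs on a block of times $t>t_0$. Let $\mathbf Z_t=[Y_{t-1},\dots,Y_{t-D}]^T$. With all sums starting at $j=t_0+1$, define
$$G_t=I+\sum_{j\le t}\mathbf Z_j\mathbf Z_j^T,\qquad \hat Y_t=\mathbf Z_t^TG_{t-1}^{-1}\sum_{j<t}Y_j\mathbf Z_j,$$
$$b_t=(1+\mathbf Z_t^TG_{t-1}^{-1}\mathbf Z_t)^{-1/2},\qquad \varepsilon_t=b_t(Y_t-\hat Y_t),$$
$$\beta_t=\sum_{j\le t}b_j,\qquad V_t=1+\sum_{j\le t}\varepsilon_j^2 .$$
The output is
$$\hat X_t=Y_t-c_t\varepsilon_t,\qquad c_t=\min\{1,\beta_t/V_t\}. \tag{2}$$

The *basic filter* has $D=d-1$ and a single block starting from $t_0=0$. It does not need the horizon, and it takes $O(d^2)$ operations per sample. The *restarted filter* has $D=\lceil\log n\rceil$ and begins a new block every $\lceil\sqrt n\rceil$ samples. A restart resets the sums but does not change $\mathbf Z_t$.

### C. Main Results

**Theorem 1:** There is $C=C(d,\mu_4)$ such that, for all $n\ge2d$ and all $x^n\in\mathbb R^n$, the basic filter satisfies

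(a) $\displaystyle \mathcal E_n-m_n\le\frac{(d-1)\log(1+\|x^n\|^2)+C\log n}{n}$;

(b) $\displaystyle \mathcal E_n\le2m_n-m_n^2+\frac{C\log n}{n}$.

*Remark:* Part (a) replaces the polynomial dependence on $B$ in [1], [2] by a logarithmic one. Part (b) involves no amplitude at all. It has the form of the Cover–Hart bound for nearest-neighbor classification [14].

To state the exact results, define
$$\mathcal R_d(r)=\sup_{A,S}\left\{\frac1{\int_0^1\langle|A|^2S_s\rangle\,ds}-\int_0^1\frac{e^{-\langle\log S_s\rangle}}{M_{r/s}(A)^4}\,ds\right\}. \tag{3}$$
Here $A\in\mathcal P_d$, and $S_s(\omega)\ge1$ is measurable, even in the frequency $\omega$, and such that the first integral is finite. Also define
$$\kappa_d=\max_{A\in\mathcal P_d}\frac{2\,\#\{i:|\rho_i|=1\}}{\|A\|_\infty^2}. \tag{4}$$

**Theorem 2:**

(a) If $(\log B_n)/n\to r\in[0,\infty]$, then $R_n(B_n)\to\mathcal R_d(r)$. The restarted filter attains this limit for all $r$ and $d$ simultaneously.

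(b) If $(\log B_n)/\log n\to\infty$ and $(\log B_n)/n\to0$, then
$$R_n(B_n)=(\kappa_d+o(1))\,\frac{\log B_n}{n}.$$

Both statements remain true if the noise is known to be i.i.d. Gaussian.

*Remark:* In (3), $s$ is the fraction of time that remains, and $S_s$ is the local spectrum of the observations apart from their growing modes. A mode $\rho$ can be present with $sn$ samples to go only if $|\rho|^{sn}$ fits under the amplitude bound. This is the source of the truncation.

**Corollary 1:** We have $\mathcal R_d(0)=0$. For every $r>0$, we have $0<\mathcal R_d(r)\le1/4$ and $\lim_{d\to\infty}\mathcal R_d(r)=1/4$. For $r\ge\frac12\log2$,
$$\mathcal R_d(r)\ge\frac14-\frac1{2^{d+1}-2}.$$

The threshold for vanishing regret is the same for each of the bounded noises admitted in [1].

**Theorem 3:** Fix any independent, uniformly bounded noise process with zero mean and unit variance, and let its law be known to the filter. The regret can be made to vanish uniformly over signals bounded by $B_n\ge1$ if and only if $\log B_n=o(n)$.

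## III. Derivation of the Filter

An example indicates what to expect. Let $x_t=a\rho^t$ with $\rho>1$. If $\rho$ is known, a least-squares fit of $a$ estimates the latest sample with limiting MSE $1-\rho^{-2}$, and a long FIR filter does as well. If $\rho$ is unknown, the fit must also include the direction $t\rho^t$, and the linearized error becomes $1-\rho^{-4}$. The difference is largest at $\rho^2=2$, where it equals $1/4$. Although $\rho$ is learned exponentially fast, the required accuracy grows just as fast.

We now rewrite the benchmark. An FIR filter has the form $Y_t-\mathbf a^T\mathbf Y_t$, with MSE $1-2a_0+\frac1n\sum_tE(\mathbf a^T\mathbf Y_t)^2$. If $a_0=0$, this is at least $1$. Otherwise we write $\mathbf a=cA$ and optimize over $c$. Thus
$$m_n=1-\frac1{v_n},\qquad v_n=\min_{A\in\mathcal P_d}\frac1n\sum_{t=1}^nE(AY)_t^2 . \tag{5}$$
Let $A^{(n)}$ be a minimizer. The contribution of the noise alone gives
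$$v_n\ge\max\{1,\ (1-d/n)\|A^{(n)}\|^2\}. \tag{6}$$

The best FIR filter therefore subtracts a prediction residual divided by its power. By block inversion, the filter of [1] before projection is $Y_t-t(Y_t-\hat Y_t)/V_{t-1}$, which has the same structure.

Filter (2) differs in two ways. First, the current residual enters $V_t$, so that one enormous sample produces a small correction. This gives up the exclusion of $Y_t$ from the coefficients, on which the martingale argument of [1] rests. Second, the residual is multiplied by $b_t$, which makes it the recursive residual of [10]. The standard least-squares recursions give
$$b_t^2=\frac{\det G_{t-1}}{\det G_t},\qquad V_t=\min_{Q\in\mathcal P_{D+1}}\Big\{\|Q\|^2+\sum_{t_0<j\le t}(QY)_j^2\Big\}. \tag{7}$$
The second identity holds because the term with $j=t$ raises the minimum by exactly $\varepsilon_t^2$. Hence $V_t$ is controlled by the benchmark however large the signal is, and the effect of amplitude is confined to the numbers $b_t$.

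## IV. Analysis

We need two lemmas. Both concern a block $t_0<t\le t_1$ of length $\ell$ inside $[1,n]$, where $n\ge2$ and $1\le D\le n$.

**Lemma 1:** For every signal and every $c\in[0,1]$,
$$\sum_{t_0<t\le t_1}\big(1-E(x_t-\hat X_t)^2\big)\ge2c\,E\beta_{t_1}-c^2EV_{t_1}-C\log n,$$
where $C$ depends only on $\mu_4$.

*Proof:* The bias caused by using $Y_t$ in $c_t$ is charged to the growth of $\log V_t$. See Appendix A. ∎

**Lemma 2:** Let $P\in\mathcal P_d$ satisfy $\|P\|^2+\sum_{t=1}^{t_1}E(PY)_t^2\le n^3$. Then the following hold, with $C$ depending only on $d$.

(a) $E\beta_{t_1}\ge\ell/M(P)-CD\log n$.

(b) If the block is $[1,n]$ and $P$ has $k$ unstable modes, then
$$E\beta_n\ge n-\tfrac k2\log(1+\|x^n\|^2)-CD\log n .$$

*Proof:* Each unstable mode accounts for at most one large singular value of the data matrix. See Appendix B. ∎

*Proof of Theorem 1:* We allow any order $D$ with $d-1\le D\le n$, and use a single block. If $v_n>n$, both claims follow from Lemma 1 with $c=0$.

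Otherwise, (6) shows that Lemma 2 applies to $P=A^{(n)}$, and (7) gives $EV_n\le(n+2)v_n$. Let $k_n$ be the number of unstable modes of $A^{(n)}$. Lemma 1 with $c=1/v_n$ and Lemma 2(b) yield
$$\mathcal E_n-m_n\le\frac{k_n}{nv_n}\log(1+\|x^n\|^2)+\frac{CD\log n}n . \tag{8}$$
This inequality holds in the case $v_n>n$ as well, and it proves Part (a).

Next put $M=M(A^{(n)})$ and $c=1/(Mv_n)$. Lemmas 1 and 2(a) yield
$$1-\mathcal E_n\ge\frac1{M^2v_n}-\frac{CD\log n}n .$$
By (6), $M^2\le v_n/(1-d/n)$. Hence $1-\mathcal E_n\ge(1-m_n)^2-C'D(\log n)/n$, which is Part (b). ∎

*Proof of the upper bound in Theorem 2(a):* Take any sequence of admissible signals and noises, and a subsequence along which the regret of the restarted filter tends to its upper limit. We pass to further subsequences freely. Summed over all blocks, the error terms in Lemmas 1 and 2 are $O(\sqrt n\log^2n)$.

If $v_n\to\infty$, Lemma 1 with $c=0$ shows that the limit is at most $0$. This suffices, since $A=1$, $S=1$ gives $\mathcal R_d(r)\ge0$. By (6), we may therefore assume that $v_n\to v<\infty$ and that the modes of $A^{(n)}$ converge to the modes $\rho_i$ of some $A\in\mathcal P_d$.

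Cut $(0,1)$ at the points $r/\log|\rho_i|$ with $|\rho_i|>1$. Choose a compact subinterval of each resulting open interval, so that together they omit length at most $\eta$. Fix one of them, $I=[s_0,s_1]$. Factor $A^{(n)}=P_nU_n$, where $U_n$ collects the modes whose limits satisfy $s_0\log|\rho_i|>r$. For large $n$ both factors are real. They converge to polynomials $P$ and $U$, and
$$M(P)=M_{r/s}(A)\quad\text{for }s\in I .$$

*Step 1: the modes of $U$ are not yet excited.* Let $y$ equal $P_nx$ on $[1,n]$ and zero elsewhere. On $[1,n]$, the sequence $U_ny$ equals $A^{(n)}x$ and has energy $O(n)$. It is $O(B_n)$ for $n<t<n+d$ and zero afterwards.

If $U\ne1$, choose $q>1$ smaller than the moduli of the collected modes, with $s_0\log q>r$. The anticausal inverse of $U_n$ has coefficients $O(q^{-j})$, uniformly in large $n$. Applying it to $U_ny$, and using $B_nq^{-s_0n}\to0$, we obtain
$$\sum_{t\le(1-s_0)n}y_t^2=O(n). \tag{9}$$
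If $U=1$, then (9) is immediate.

*Step 2: the local spectrum.* By (9) and the pigeonhole principle, there is an integer interval $T_n\subset[(1-s_1)n,(1-s_0)n]$, with $|T_n|\sim|I|n$, such that $y$ has energy $o(n)$ within distance $d$ of its endpoints. The measures
$$\Big(\frac1{|T_n|}\Big|\sum_{t\in T_n}y_te^{\mathrm it\omega}\Big|^2+|P_n(e^{\mathrm i\omega})|^2\Big)\frac{d\omega}{2\pi} \tag{10}$$
have bounded mass, so we may assume that they converge weakly to a symmetric measure $\nu$. Its absolutely continuous part has density $|P|^2S_I$ for some $S_I\ge1$. By the choice of the endpoints,
$$\frac1{|T_n|}\sum_{t\in T_n}E(A^{(n)}Y)_t^2\to\int|U|^2d\nu\ge\langle|A|^2S_I\rangle . \tag{11}$$

*Step 3: the performance of the filter.* Fix a real polynomial $Q$ with $Q(0)=1$, and put $\gamma=\int|Q|^2d\nu\ge1$. Consider the blocks that lie in $T_n$ and begin at least $\deg Q$ samples after its left end. Their total length is $|T_n|-o(n)$.

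Since $D\to\infty$, we may use $QP_n$ in (7). The values $EV_{t_1}$ of these blocks then sum to at most $|T_n|(\gamma+o(1))$. By (9), Lemma 2(a) applies with $P_n$. Taking $c=1/(M(P)\gamma)$ in Lemma 1, we find that the sum of $1-E(x_t-\hat X_t)^2$ over these blocks is at least
$$\frac{|I|\,n}{M(P)^2\gamma}-o(n).$$

Szegő's theorem [15, Sec. 2.3] states that $\inf_{Q(0)=1}\int|Q|^2d\nu=e^{\langle\log f\rangle}$ for any finite measure $\nu$ whose absolutely continuous part is $f\,d\omega/2\pi$. By symmetry, real $Q$ suffice here. Thus $\gamma$ can be taken arbitrarily close to $M(P)^2e^{\langle\log S_I\rangle}$.

Finally, set $S_s=S_I$ on each chosen interval and $S_s=1$ elsewhere, and use $c=0$ on all remaining blocks. Then
$$\liminf\,(1-\mathcal E_n)\ge\int_0^1\frac{e^{-\langle\log S_s\rangle}}{M_{r/s}(A)^4}\,ds-\eta .$$
Also $v\ge\int_0^1\langle|A|^2S_s\rangle ds$, by (11) and because $E(A^{(n)}Y)_t^2\ge\|A^{(n)}\|^2$ for all $t\ge d$. By (5), the limiting regret is at most $\mathcal R_d(r)+\eta$, and $\eta$ is arbitrary. ∎

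Part (b) needs one more lemma.

**Lemma 3:** If $A\in\mathcal P_d$ has $k$ modes of modulus at least $1$, then $2k/\|A\|_\infty^2\le\kappa_d$. A maximizer in (4) has no unstable modes.

*Proof:* See Appendix C. ∎

*Proof of the upper bound in Theorem 2(b):* Use a single block, with $D\to\infty$ and $D\log n=o(\log B_n)$. By (8),
$$\frac{n(\mathcal E_n-m_n)}{\log B_n}\le\frac{2k_n}{v_n}+o(1). \tag{12}$$
Suppose that the left side stays above $\kappa_d+\eta$ along a sequence of signals and noises, for some $\eta>0$. Then $v_n$ is bounded, and we may assume $v_n\to v$ and $A^{(n)}\to A$. Form (10) with $P_n=A^{(n)}$ and $T_n=[1,n]$. A weak limit $\nu$ has mass $v$ and dominates $|A|^2d\omega/2\pi$.

Suppose $\nu$ had a nonzero Fourier coefficient $\hat\nu_j$ with $j\ge1$. Then $Q=1-(\hat\nu_j/v)z^j$ would give $1\le\gamma=\int|Q|^2d\nu<v$. Identity (7) and Lemmas 1 and 2(b), with $c=1/\gamma$, would give $1-\mathcal E_n\ge1/\gamma-o(1)$. The regret would then be eventually negative.

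Hence $\nu=v\,d\omega/2\pi$, and so $v\ge\|A\|_\infty^2$. For large $n$, $A$ has at least $k_n$ modes of modulus at least $1$. By Lemma 3, the right side of (12) is at most $\kappa_d+o(1)$, a contradiction. ∎

## V. Stochastic Signals and Lower Bounds

We draw the signal at random, as a Gaussian process plus growing exponentials whose rates are slightly uncertain.

Let $A\in\mathcal P_d$ have distinct unstable modes $\rho_1,\dots,\rho_k$, with $k\ge1$. Give them integer starting times $t_i\in[0,n]$, equal for conjugate modes. Cutting $[1,n]$ after each $t_i$ produces *segments* $T$. Call mode $i$ *active* on $T$ if $t_i<\min T$, and let $M_T$ be the product of the moduli of the active modes. To each segment attach a real polynomial $F_T$ with no zeros in the closed unit disc and with $\|F_T\|_\infty\le1$.

These data may depend on $n$, subject to the following conditions, whose constants do not.

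- The distances between the $\rho_i$ are bounded below, and $\delta_n\le\log|\rho_i|\le C\delta_n$ for some $\delta_n\in[1/n,C]$.
- The $F_T$ have bounded degree, and $|F_T|\ge1/(Cn)$ on the unit circle.
- Either there is one segment, or the $F_T$ do not depend on $n$.

Let $\Gamma$ be the block-diagonal matrix whose block on $T$ is the lower triangular Toeplitz matrix of $F_T$. It is an invertible contraction. Define
$$X_t=p_t(\theta)+\xi_t,\qquad p_t(\theta)=\sum_{i=1}^ka_i\lambda_i^{t-t_i},\qquad \xi^n\sim\mathcal N\big(0,(\Gamma^T\Gamma)^{-1}-I\big). \tag{13}$$
The parameter $\theta=(a_i,\lambda_i)_{i\le k}$ is independent of $\xi$ and has the conjugation symmetry of the $\rho_i$. Its $2k$ real coordinates deviate independently from those of $(1,\rho_i)_{i\le k}$, each with density $n^2\cos^2(\pi n^2u/2)$ on $|u|\le n^{-2}$. Put
$$\bar g=\sum_T\frac{|T|}n\frac{F_T(0)^2}{M_T^4},\qquad \bar v=\sum_T\frac{|T|}n\big\langle|A/F_T|^2\big\rangle .$$

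**Lemma 4:** Let the noise be i.i.d. with zero mean, unit variance, and a $C^1$ density of Fisher information $J<\infty$. With expectations taken over (13), the following hold.

(a) Every filter has $E\,\mathcal E_n\ge(1-\bar g)/J-O(\log n/n)$.

(b) $E\,m_n\le1-1/\bar v+O(1/n)$.

(c) If $B\ge n^2\max_i|\rho_i|^{n-t_i}$, then the worst-case regret of every filter over signals bounded by $B$ is at least
$$1/\bar v-\bar g-(1-1/J)-O(\log n/n).$$

*Proof:* Part (a) is a van Trees bound in a direction built from a squared Blaschke product. See Appendix D. ∎

We use Gaussian noise, for which $J=1$, to complete the proof of Theorem 2.

*Proof of the lower bound in Theorem 2(a):* Fix $(A,S)$ in (3). Suppose first that $r=0$ or that $A$ has no unstable modes. The expression in braces is then at most $0$, by $\langle|A|^2S_s\rangle\ge e^{\langle\log S_s\rangle}$ and Jensen's inequality in $s$. There is nothing to prove in this case.

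Otherwise, we make four reductions, which lose arbitrarily little in (3).

1. We truncate $S$ so that it is bounded.
2. For bounded $S$, the expression is continuous in $(A,r)$, because $M_{r/s}(A)$ is continuous there for all but finitely many $s$. So we make the unstable modes distinct and replace $r$ by a finite $r'\in(0,r)$.
3. We replace $S_s$ by its average over each interval on which $M_{r'/s}(A)$ is constant. This loses nothing, since $S\mapsto e^{-\langle\log S\rangle}$ is convex.
4. On each such interval, we replace $1/S$ by one of its Fejér means. These means stay between a positive constant and $1$, and they converge almost everywhere.

By the Fejér–Riesz theorem, we now have $S=|F|^{-2}$ on each interval. Here $F$ is a real polynomial with no zeros in the closed disc, $\|F\|_\infty\le1$, and $F(0)^2=e^{-\langle\log S\rangle}$.

Take $t_i=\lceil n(1-r'/\log|\rho_i|)^+\rceil$, and attach these polynomials to the corresponding segments, with $s=1-t/n$. Then $1/\bar v-\bar g$ converges to the expression in braces. Since $n^2e^{r'n}\le B_n$ for large $n$, Lemma 4(c) finishes the proof. ∎

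*Proof of the lower bound in Theorem 2(b):* Take a maximizer in (4), with $k$ modes on the unit circle. Move these modes slightly along the circle, preserving conjugation symmetry, so that they are distinct. Call the result $A^0$. By Lemma 3, its other modes lie inside the circle.

Let $\delta_n=(\log B_n-2\log n)/n$. Obtain $A$ and $\tilde A$ from $A^0$ by multiplying its unit modes by $e^{\delta_n}$ and $e^{-\delta_n}$, respectively. On the circle, $|A|=M|\tilde A|$ with $M=e^{k\delta_n}$.

Use $t_i=0$ and $F=\tilde A/\|\tilde A\|_\infty$. Since the unit modes are distinct, $|F|$ is at least a constant times $\delta_n$ on the circle. Lemma 4(c) gives
$$R_n(B_n)\ge\frac{M^{-2}-M^{-4}}{\|\tilde A\|_\infty^2}-O\Big(\frac{\log n}n\Big)=\Big(\frac{2k}{\|A^0\|_\infty^2}+o(1)\Big)\frac{\log B_n}n .$$
The coefficient can be made arbitrarily close to $\kappa_d$. ∎

*Proof of Corollary 1:* We showed above that $\mathcal R_d(0)=0$. The upper bound $1/4$ follows from Theorems 1(b) and 2(a), since $m-m^2\le1/4$. For positivity, take $A=1-\rho z$ with $1<\rho<e^r$, and $S=(1+\rho)^2/|A|^2$. The value in (3) is $(1-\rho^{-2})/(1+\rho)^2>0$.

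Next take $S=1$ and
$$A(z)=1-\frac{\sum_{j=1}^{d-1}\rho^{-j}z^j}{\sum_{j=1}^{d-1}\rho^{-2j}}, \tag{14}$$
which has $\rho$ as a mode. For $\rho=\sqrt2$, we have $\|A\|^{-2}=\frac12-\frac1{2^{d+1}-2}$. If $r\ge\frac12\log2$, then $M_{r/s}(A)^4\ge4$ for all $s<1$, which proves the stated bound.

The polynomial $A(z^j)$ gives the same bound, at order $j(d-1)+1$, whenever $r\ge(\log2)/(2j)$. Since $\mathcal R_d(r)$ is nondecreasing in $d$, its limit is $1/4$ for every $r>0$. ∎

*Proof of Theorem 3:* Sufficiency is Theorem 1(a). For necessity, suppose that $B_n\ge e^{rn}$ infinitely often, for some $r>0$. Use (13) with $A=1-\rho z$, $1<\rho<e^r$, $t_1=0$, and $F=\eta(1-z/\rho)$, where $\eta\le1/2$ is small.

Let $N'$ be independent standard Gaussian noise, and take $X'=X+N'$ as the *signal*, so that $Y=X'+N$. We can write $X'=p(\theta)+\Gamma^{-1}\zeta$ with $\zeta$ standard Gaussian. Then $E[N'_t\mid\theta,X'^t]=\eta\zeta_t$.

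Given $(\theta,\zeta^{t-1},N^{t-1})$, observing $Y_t$ is equivalent to observing $w=\zeta_t+\eta N_t$. The posterior law of $N_t$ is its prior tilted by $\exp(\eta wN_t-\eta^2N_t^2/2)$. The noise is bounded, so the tilted mean has bounded first and second derivatives in the two tilt parameters. It therefore equals $\eta w+O(\eta^2(1+w^2))$, which is $\eta\zeta_t+O(\eta^2)$ in $L^2$. Since $N$ is independent of $(X',\zeta)$,
$$\|E[N_t\mid Y^t]\|_{L^2}\le\|E[\eta\zeta_t\mid X'^t]\|_{L^2}+O(\eta^2)=\|E[N'_t\mid X'^t]\|_{L^2}+O(\eta^2).$$

By Lemma 4(a), applied to $X$ in the noise $N'$, the time average of the square of the last norm is at most $\eta^2\rho^{-4}+o(1)$. Hence every filter for $X'$ has
$$E\,\mathcal E_n\ge1-\eta^2\rho^{-4}-O(\eta^3)-o(1).$$
The proofs of Lemma 4(b) and (c) apply to $X'$, with $\bar v=\rho^2/\eta^2+\|A\|^2$. Along the subsequence, the worst-case regret is thus at least $\eta^2(\rho^{-2}-\rho^{-4})-O(\eta^3)-o(1)$. For a small fixed $\eta$, this stays away from zero. ∎

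## VI. Discussion

### A. The Size of the Constants

For $d=5$, the order used in most experiments of [1], the limiting minimax regret over all real signals lies between $0.233\,\sigma^2$ and $0.25\,\sigma^2$. For $d=2$ it is at least $5\sigma^2/36$, by the choice $A=1-\sqrt3z$, $S=1$.

In (4), $\kappa_2=1/2$. In general $(d-1)/2\le\kappa_d\le2(d-1)$, where the lower bound comes from $A=1-z^{d-1}$.

Order one is different. There $D=0$ and $b_t=1$, and the proof of Lemma 1 gives regret $O(\log n/n)$ on all real sequences. The cost of amplitude is thus due entirely to the memory of the benchmark.

### B. Sharpness of the Curve $2m-m^2$

Fix $\rho>1$ and use (14), perturbed if necessary to have distinct modes, with $t_i=0$ and $F=1$. Then $\xi=0$, and every realization of (13) has $m_n\le1-\|A\|^{-2}+O(1/n)$. As $d\to\infty$, the quantity $1-\|A\|^{-2}$ tends to $m=1-\rho^{-2}$.

In Gaussian noise, Lemma 4(a) shows that every filter has MSE at least $1-\rho^{-4}-o(1)=2m-m^2-o(1)$ on some realization, up to the arbitrarily small perturbation. So no smaller continuous nondecreasing function of $m_n$ can replace the one in Theorem 1(b) for all $d$.

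### C. Bounded Noise

Our upper bounds apply to the class of noises bounded by $B_N$ that is used in [1]. Smooth truncations of the Gaussian density, rescaled to unit variance, have $J\to1$. By Lemma 4(c), the limit points of the minimax regret for that class therefore tend to $\mathcal R_d(r)$ as $B_N\to\infty$.

## VII. Concluding Remarks and Future Work

Boundedness in universal FIR filtering can be relaxed to subexponential growth and no further. We found the leading term of the minimax regret when $\log B\gg\log n$, and showed that its limit never exceeds a quarter of the noise variance.

Our results concern the expected MSE, and we have not proved high-probability versions. We also leave open the leading constant when $\log B$ is comparable to $\log n$, a closed form for $\kappa_d$, and the exact analogue of (3) for a known non-Gaussian noise law.

## Appendix

### A. Proof of Lemma 1

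Since $x_t-\hat X_t=c_t\varepsilon_t-N_t$, the left side of the lemma is $E\sum_t(2c_t\varepsilon_tN_t-c_t^2\varepsilon_t^2)$.

Let $\Phi_t=\max_{c\in[0,1]}(2c\beta_t-c^2V_t)$. The maximum is attained at $c_t$, so
$$\Phi_t\le\Phi_{t-1}+2c_tb_t-c_t^2\varepsilon_t^2,\qquad\Phi_{t_0}=0 .$$
It therefore suffices to show that $\sum_tE\,c_t(b_t-\varepsilon_tN_t)\le C\log n$.

Condition on $Y^{t-1}$. This fixes $b=b_t\le1$, $\beta=\beta_t\le n$, $V=V_{t-1}$, and $\mu=b(x_t-\hat Y_t)$. Dropping the index $t$, we have $\varepsilon=\mu+bN$ and $c_t=f(\varepsilon)$, where
$$f(y)=\min\{1,\beta/(V+y^2)\}.$$
As a function of $|y|$, $f$ is nonincreasing and $(V+y^2)f(y)$ is nondecreasing. Hence, with $w=\max\{|\varepsilon|,|\mu|\}$,
$$|f(\varepsilon)-f(\mu)|\le f(0)\frac{|\varepsilon^2-\mu^2|}{V+w^2}\le f(0)\frac{\min\{w^2,2w|N|\}}{V+w^2}.$$

Put $q=\mu^2+b^2=E\varepsilon^2$, so that $w^2\le q(1+N^2)$. Since $E(b-\varepsilon N)=0$,
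$$\begin{aligned}E\,f(\varepsilon)(b-\varepsilon N)&=E\,(f(\varepsilon)-f(\mu))(b-\varepsilon N)\\&\le f(0)\,E\frac{(1+2N^2)w^2}{V+w^2}\le(4+2\mu_4)f(0)\frac q{V+q}.\end{aligned}$$
By the Cauchy–Schwarz inequality,
$$E\frac{\varepsilon^2}{V+\varepsilon^2}\ge\frac{q^2}{Vq+E\varepsilon^4}\ge\frac1{3+\mu_4}\cdot\frac q{V+q}.$$

Removing the conditioning, the sum to be bounded is at most
$$C\,E\sum_t\min\{1,n/V_{t-1}\}\,(1-V_{t-1}/V_t).$$
Consider the times with $V_{t-1}\in[2^j,2^{j+1})$. The factor $1-V_{t-1}/V_t$ is at most $1$ at the last such time, and its values at the others sum to at most $1$. The total is therefore at most $2C\sum_{j\ge0}\min\{1,n2^{-j}\}=O(\log n)$. ∎

### B. Proof of Lemma 2

Both claims are trivial for $\ell\le d$, so assume $\ell>d$. Write $\varsigma_1\ge\varsigma_2\ge\cdots$ for singular values.

Let $\mathbf P$ be the $\ell\times\ell$ lower triangular Toeplitz matrix of $P$. Its inverse is the product, over the modes $\rho$ of $P$, of the matrices $K_\rho=[\rho^{t-j}1_{t\ge j}]$. If $|\rho|\le1$, then $\varsigma_1(K_\rho)\le\ell$. If $|\rho|>1$, then $\varsigma_1(K_\rho)\le\ell|\rho|^\ell$, and $K_\rho$ differs from the rank-one matrix $[\rho^{t-j}]$ by a matrix of norm at most $\ell$.

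The product of the $h$ largest singular values is submultiplicative [16, Sec. 3.3]. It follows that, if $P$ has $k$ unstable modes,
$$\prod_{j\le h}\varsigma_j(\mathbf P^{-1})\le\ell^{dh}M(P)^\ell\ \text{ for all }h\le\ell,\qquad\varsigma_{k+1}(\mathbf P^{-1})\le\ell^d. \tag{15}$$

Let $H$ be the $\ell\times D$ matrix with rows $\mathbf Z_t^T$, and let $W=\sum_{t\le t_1}(PY)_t^2$. Apart from the first $d-1$, the rows of $\mathbf PH$ are $[(PY)_{t-1},\dots,(PY)_{t-D}]$. If $t_0=0$, all rows have this form.

(a) Put $G=G_{t_0+d}$. Then $G\succeq I$, and $\|G^{-1/2}\mathbf Z_t\|\le1$ for $t_0<t\le t_0+d$. Summing the squared norms of the rows gives
$$\|\mathbf PHG^{-1/2}\|^2\le L:=d^2\|P\|^2+DW .$$
Since $G_{t_1}\preceq G+H^TH$ and $L\ge1$, (15) gives
$$\frac{\det G_{t_1}}{\det G}\le\prod_{j\le D}\big(1+\varsigma_j(HG^{-1/2})^2\big)\le(2\ell^{2d}L)^DM^{2\ell},$$
where $M=M(P)$. We have $EL\le d^2n^4$. By (7) and Jensen's inequality, applied over both time and noise,
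$$E\beta_{t_1}\ge(\ell-d)\exp\Big(-\frac{\ell\log M+CD\log n}{\ell-d}\Big)\ge\frac{\ell-d-d\log M-CD\log n}M .$$
The claim follows from $(1+\log M)/M\le1$.

(b) We have $\varsigma_1(H)^2\le D\|Y^n\|^2$, and (15) gives $\varsigma_{k+1}(H)^2\le n^{2d}DW$. Thus
$$\log\det G_n\le k\log(1+D\|Y^n\|^2)+D\log(1+n^{2d}DW).$$
Since $b_t\ge1+\log b_t$, we have $\beta_n\ge n-\frac12\log\det G_n$. Take expectations, and use Jensen's inequality and $E\|Y^n\|^2=\|x^n\|^2+n$. ∎

### C. Proof of Lemma 3

For $A\in\mathcal P_d$, let $\tilde A$ be obtained by replacing each unstable mode $\rho$ by $1/\bar\rho$. On the circle, $|\tilde A|=|A|/M(A)$. This proves the second claim.

For the first, minimize $\|A\|_\infty$ over the closed set of polynomials in $\mathcal P_d$ having at least $k$ modes of modulus at least $1$. Suppose that a minimizer $A$ has an unstable mode. For small $\eta>0$, the polynomial $(1-\eta)A+\eta\tilde A$ keeps the unit modes of $A$, with multiplicity. By continuity of roots, it also has as many unstable modes. Its norm is strictly smaller, which is a contradiction. So a minimizer has at least $k$ modes on the circle, and the claim follows from (4). ∎

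### D. Proof of Lemma 4

*An information inequality.* Fix $t$, restrict all vectors and matrices to times $1,\dots,t$, and let $\mathbf e$ be the last unit vector. Since $\Gamma$ is lower triangular, we may write $\xi=\Sigma^{1/2}\zeta$, with $\Sigma=(\Gamma^T\Gamma)^{-1}-I$ and $\zeta$ standard Gaussian.

Let $\varphi$ be the density of $\theta$, and let $\Psi(\theta)$ be a $C^1$ vector field. Denote by $\dot p$ the derivative of $p$ along $\Psi$, and put $\mathcal I(\Psi)=E(\operatorname{div}(\varphi\Psi)/\varphi)^2$. We claim that
$$J\,E(X_t-\hat X_t)^2\ge1-E\|\Gamma(\mathbf e-\dot p)\|^2-\mathcal I(\Psi). \tag{16}$$

By truncation, it suffices to treat bounded $\hat X_t$. Put $y=\Gamma^T\Gamma(\mathbf e-\dot p)$, a function of $\theta$ only. Along the field $(\Psi,\Sigma^{1/2}y)$ in the variables $(\theta,\zeta)$, the signal has derivative $\dot p+\Sigma y=\mathbf e-y$. With $f$ the noise density, the corresponding score is
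$$\mathcal S=\frac{\operatorname{div}(\varphi\Psi)}\varphi-\zeta^T\Sigma^{1/2}y-\sum_{j\le t}(\mathbf e-y)_j\frac{f'}f(N_j).$$
Integration by parts, as in [13], gives $E(\hat X_t-X_t)\mathcal S=1-Ey_t$. The three terms of $\mathcal S$ are orthogonal, and $J\ge1$, so
$$\begin{aligned}E\mathcal S^2/J&\le\mathcal I(\Psi)+E\big(y^T\Sigma y+\|\mathbf e-y\|^2\big)\\&=\mathcal I(\Psi)+1-2Ey_t+E\|\Gamma(\mathbf e-\dot p)\|^2 .\end{aligned}$$
Now (16) follows from $J(\hat X_t-X_t)^2\ge2(\hat X_t-X_t)\mathcal S-\mathcal S^2/J$.

(a) Let $t\in T$ satisfy $t-\min T\ge K(\log n)/\delta_n$, where $K$ is a large constant. In what follows, $i$ runs over the modes active on $T$. The Blaschke product
$$\mathcal B(z)=\prod_i\frac{z-1/\lambda_i}{1-z/\lambda_i}$$
has real coefficients, has modulus $1$ on the circle, and satisfies $\mathcal B(0)\mathcal B(\infty)=1$. Define a sequence $h$ on $(-\infty,t]$ by
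$$\sum_{j\ge0}h_{t-j}z^j=1-\mathcal B(0)^2\mathcal B(z)^2 .$$
By Parseval's identity,
$$\|\mathbf e-h\|^2=\mathcal B(0)^4=M_T^{-4}+O(n^{-2}). \tag{17}$$

The generating function vanishes at infinity and has double poles at the $\lambda_i$. Hence $h_j$ is a combination of the sequences $\lambda_i^{j-t}$ and $(j-t)\lambda_i^{j-t}$. Its coefficients and their derivatives in $\theta$ are bounded, because the $\lambda_i$ are bounded, separated, and outside the unit disc.

On the span of each such pair of sequences, $F_T$ acts triangularly, with diagonal entries $F_T(1/\lambda_i)$. These have modulus at least $1/(Cn)$, by the minimum modulus principle. So there is a real sequence
$$\dot p_j=\sum_i\big(\alpha_i+\alpha_i'(j-t)\big)\lambda_i^{j-t}\quad\text{with}\quad F_T\dot p=F_T(0)h\ \text{ on }(-\infty,t],$$
where $\alpha_i$, $\alpha_i'$ and their derivatives are $n^{O(1)}$. This sequence is the derivative of $p$ along the field $\Psi$ given by
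$$\dot a_i=\big(\alpha_i+\alpha_i'(t_i-t)\big)\lambda_i^{t_i-t},\qquad\dot\lambda_i=\alpha_i'\lambda_i^{1+t_i-t}/a_i,$$
with zero components for inactive modes. The field respects the conjugation symmetry. Each coordinate of the prior has Fisher information $\pi^2n^4$. For large $K$, therefore,
$$\mathcal I(\Psi)\le n^{O(1)}e^{-2\delta_n(t-\min T)}=O(n^{-2}).$$

At times $j\ge\min T+\deg F_T$, the vector $\Gamma(\mathbf e-\dot p)$ agrees with $F_T(0)(\mathbf e-h)$. At earlier times its energy is at most that of $\dot p$ over those times, since $\Gamma$ is a lower triangular contraction. That energy is also $O(n^{-2})$ for large $K$. By (16) and (17),
$$J\,E(X_t-\hat X_t)^2\ge1-F_T(0)^2M_T^{-4}-O(n^{-2}).$$

At the remaining $O((\log n)/\delta_n)$ times, take $\Psi=0$. This gives the bound $1-F_T(0)^2$, which is smaller by $O(\delta_n)$. Summing over $t$ proves (a).

(b) Let $A_\theta$ be $A$ with each $\rho_i$, $i\le k$, replaced by $\lambda_i$. Then $(A_\theta p)_t$ vanishes for $t\ge d$ and is bounded for $t<d$.

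The process $\xi+N$ is centered, is independent of $\theta$, and has covariance $\Gamma^{-1}\Gamma^{-T}$. If the window ending at $t\in T$ meets no other segment, the conditional variance of $(A_\theta(\xi+N))_t$ given $\theta$ is therefore at most
$$\langle|A_\theta/F_T|^2\rangle=(1+O(1/n))\langle|A/F_T|^2\rangle .$$
There are $O(1)$ other times. They occur only when the $F_T$ are fixed, and each contributes $O(1)$. Thus $Ev_n\le(1+O(1/n))\bar v$, and (b) follows from (5) and Jensen's inequality.

(c) For $B=\infty$, subtract (b) from (a). Otherwise clip the filter to $[-B,B]$, which does not increase its error on admissible signals. Its worst-case regret is nonnegative. It is therefore at least its mean regret under (13), minus
$$4E\big[\max_tX_t^2;\ \max_t|X_t|>B\big].$$
For large $n$, we have $\max_t|p_t|\le B/2$. On the event above, it follows that $\max_t|\xi_t|\ge\frac12\max_t|X_t|\ge n^2/2$. Each $\xi_t$ is Gaussian with variance $O(n^2)$, so the subtracted term is $o(1/n)$. Parts (a) and (b) now give the claim. ∎
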